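# AN IRRATIONAL EXPONENT IN THE VOLUME OF MIN-UP/MIN-DOWN POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-up/min-down polytopes $P_T(L,\ell)$ run from a cube to a cross polytope, and both extremes have elementary volume formulas. We ask whether such a formula can exist in between, and show that it cannot. The normalized volume of $P_{2L+1}(L,L)$ is asymptotic to a constant times $16^L L^{-1-\pi/\arccos(1/3)}$, so these volumes satisfy no linear recurrence with polynomial coefficients. For $L=\ell$ and bounded $T/L$, we determine the volume up to a constant factor, with exponents given by Dirichlet eigenvalues of explicit spherical simplices. As $T\to\infty$, the $T$-th root of the volume tends to $\frac{4e}{L+\ell}\bigl(1-\Theta((L+\ell)^{-2/3})\bigr)$, for all $L,\ell$ with $L+\ell$ large.

Keywords: unit commitment, volume, cross polytope, flow polytope, random walk in a cone, P-recursive sequence

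## Introduction

We take the basic facts on polytopes and random walks as known. A machine is up or down in each of $T$ periods. A *schedule* is a vector in $\{0,1\}^T$ whose maximal runs of 1's have length at least $L$ and whose maximal runs of 0's have length at least $\ell$; runs containing period 1 or period $T$ are exempt. The convex hull of the schedules is $P_T(L,\ell)$. By Theorem 4 of (Lee, Leung and Margot, 2004), it is the solution set of the alternating inequalities

$$\sum_{j=1}^{k}x_{\psi(j)}\le\sum_{j=1}^{k+1}x_{\phi(j)},\qquad \phi(1)<\psi(1)<\phi(2)<\dots<\phi(k+1)\le\phi(1)+L,\quad k\ge0,\tag{1}$$

together with their images under $\mathbf x\mapsto\mathbf e-\mathbf x$, with $\ell$ replacing $L$.

Those authors noted that $P_T(1,1)$ is the unit cube, and that $P_T(T-1,T-1)$ is an affine image of the cross polytope, with volume $2^{T-1}/T!$. They proposed finding the volumes in between, and comparing them with the volume of the relaxation of (Takriti, Krasenbrink and Wu, 2000).

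We ask a prior question: *can the intermediate volumes have a formula like those at the two ends?* A sequence is *P-recursive* if it satisfies a nontrivial linear recurrence with polynomial coefficients. Products and quotients of factorials are P-recursive, and so are single and multiple sums of proper hypergeometric terms (Wilf and Zeilberger, 1992). We show that, for $L=\ell$, this property is lost as soon as $(T-1)/L$ is a fixed ratio in $(1,2]$. The obstruction is the irrationality of $\arccos(1/3)/\pi$, familiar from Dehn's solution of Hilbert's third problem.

We know of no earlier determination of the intermediate volumes. The closest work concerns other polytopes. Those defined by bounds on sums of consecutive coordinates were studied in (Ayyer, Josuat-Vergès and Ramassamy, 2020), and were treated as flow polytopes in (González D'León, Hanusa, Morales and Yip, 2023). Splitting a polytope into orthants and counting matchable pairs of sets, as we do in Proposition 3, has a precedent in (Ohsugi and Tsuchiya, 2021). The passage from walk asymptotics to the absence of a recurrence is the method of (Bostan, Raschel and Salvy, 2014).

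In Section 1, we express the volume as an exact count, for all $T,L,\ell$. Section 2 answers the question above. In Section 3, we find the order of the volume for $L=\ell$ and bounded $T/L$. Section 4 treats long horizons and makes the comparison with the relaxation.

**Notation and terminology:** Intervals of indices consist of integers, and $\mathbb N$ contains $0$. The all-1 vector is $\mathbf e$, the unit vectors are $\mathbf e^i$, and $|v|$ is the coordinate sum of a nonnegative vector $v$. We write $V_T(L,\ell)=T!\operatorname{vol}P_T(L,\ell)$ for the normalized volume. For $\mathbf x\in\mathbb R^T$ and $t$ in $[2,T]$, put $y_t=x_t-x_{t-1}$, $u_t=\max\{y_t,0\}$ and $d_t=\max\{-y_t,0\}$. For $t\le1$, put $u_t=d_t=0$.

## 1 An Exact Count

We begin with the inequalities of (Rajan and Takriti, 2005), with their start-up and shut-down variables made as small as possible.

**Lemma 1** *A point $\mathbf x$ is in $P_T(L,\ell)$ if and only if, for all $t$ in $[1,T]$,*

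$$a_t:=x_t-\sum_{t-L<s\le t}u_s\ \ge0,\qquad b_t:=1-x_t-\sum_{t-\ell<s\le t}d_s\ \ge0.\tag{2}$$

**Proof:** A schedule has at most one start-up in $(t-L,t]$, and if it has one, then it is up at $t$. So $a_t\ge0$ at every schedule. As $a_t$ is concave in $\mathbf x$, it is nonnegative on the convex hull. Conversely, with $t=\phi(k+1)$, we have $\sum_{j\le k}(x_{\psi(j)}-x_{\phi(j)})\le\sum_{t-L<s\le t}u_s$. Hence $a_t\ge0$ implies (1). Complementation handles $b_t$. □

A *plan* is a sequence of pairs $(\sigma_t,k_t)\in\{+,-\}\times\mathbb N$, for $t$ in $[2,T]$, such that for all $t$

$$A_t:=\sum_{\substack{s\le t-L\\ \sigma_s=+}}(k_s+1)-\sum_{\substack{s\le t\\ \sigma_s=-}}k_s\ \ge0,\qquad B_t:=\sum_{\substack{s\le t-\ell\\ \sigma_s=-}}(k_s+1)-\sum_{\substack{s\le t\\ \sigma_s=+}}k_s\ \ge0.\tag{3}$$

One may picture a fleet that begins empty. In period $t$, a batch of $k_t$ available machines is started or stopped, and one new machine joins that batch.

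**Proposition 2** *For all $T\ge2$ and $L,\ell\ge1$, the number of plans is $V_T(L,\ell)$.*

**Proof:** We use the Postnikov–Stanley formula (see (Baldoni and Vergne, 2008) or (Mészáros and Morales, 2019)). Consider a connected acyclic network with one source and one sink. The normalized volume of its polytope of unit flows equals the number of nonnegative integer flows in which the source sends nothing and each internal node has net outflow equal to its indegree minus 1.

Fix the signs $\sigma$, and let $P^\sigma$ be the part of $P_T(L,\ell)$ where $\sigma_ty_t\ge0$ for all $t$. From (2),

$$a_1+b_1=1,\qquad a_t=a_{t-1}+u_{t-L}-d_t,\qquad b_t=b_{t-1}+d_{t-\ell}-u_t .$$

These are the conservation equations of a network with internal nodes $(t,\uparrow)$ and $(t,\downarrow)$, for $t$ in $[2,T]$. Nodes with index 1 are identified with the source, and nodes with index above $T$ with the sink. The arcs are:

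- $(t,\uparrow)\to(t+1,\uparrow)$ and $(t,\downarrow)\to(t+1,\downarrow)$, carrying $a_t$ and $b_t$;
- $(t,\downarrow)\to(t+L,\uparrow)$, carrying $u_t$, if $\sigma_t=+$;
- $(t,\uparrow)\to(t+\ell,\downarrow)$, carrying $d_t$, if $\sigma_t=-$.

By Lemma 1, this is an affine bijection from $P^\sigma$ onto the polytope of unit flows. It and its inverse have integer coefficients, so normalized volume is preserved.

The indegree of an internal node, minus 1, is the number of arcs of the last two kinds that enter it. If $k_t$ is the flow on the arc of those kinds belonging to period $t$, then the formula forces the flows on the arcs of the first kind to be $A_t$ and $B_t$. It therefore counts the plans with signs $\sigma$. The sets $P^\sigma$ cover $P_T(L,\ell)$ and overlap in measure zero, so we may sum over $\sigma$. □

For example, if $L,\ell\ge T-1$, then every $k_t$ vanishes and there are $2^{T-1}$ plans. If $L=\ell=1$, then there are exactly $t$ choices in period $t$, and $T!$ plans.

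## 2 Two Windows

Give the steps in $\{-1,0,1\}^2$ the weights recorded by the Laurent polynomial

$$(2+X+Y)(2+X^{-1}+Y^{-1})=6+2(X+X^{-1}+Y+Y^{-1})+XY^{-1}+X^{-1}Y.\tag{4}$$

The weight of a walk is the product of the weights of its steps. Let $E_r$ be the total weight of the $r$-step walks from the origin to the origin that stay in $\mathbb N^2$. The sequence begins $1,6,44,368,3384$.

**Proposition 3** *If $T-1=L+r$ with $0\le r\le L$, then $V_T(L,L)=2^{L-r}E_r$.*

**Proof:** For $t\le L+1$, the first sums in (3) are empty, so $k_t=0$. For $i$ in $[1,r]$, call period $1+i$ *early* and period $L+1+i$ *late*. Since $r\le L$, no period is both. The signs of the other $L-r$ periods are unconstrained, which gives the factor $2^{L-r}$.

Fix all signs, and put $I=\{i:\sigma_{1+i}=+\}$ and $J=\{i:\sigma_{L+1+i}=-\}$, both subsets of $[1,r]$. The conditions $A_t\ge0$ read

$$\sum_{j\in J,\ j\le i}k_{L+1+j}\le|I\cap[1,i]|,\qquad\text{for }i\text{ in }[1,r].$$

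Given a solution, let $j_1<\dots<j_m$ be the members $j$ of $J$ with $k_{L+1+j}>0$. Let $i_c$ be the member of $I$ of rank $k_{L+1+j_1}+\dots+k_{L+1+j_c}$. This is a bijection from solutions onto the pairs

$$I'=\{i_1<\dots<i_m\}\subseteq I,\qquad J'=\{j_1<\dots<j_m\}\subseteq J$$

with $i_c\le j_c$ for all $c$. These are exactly the pairs for which the walk $i\mapsto|I'\cap[1,i]|-|J'\cap[1,i]|$ stays nonnegative and ends at 0.

The conditions $B_t\ge0$ involve the remaining variables $k_t$. In the same way, they give a second walk, from subsets of the complements of $I$ and $J$. Call the periods selected by the four subsets *marked*, and now let the signs vary. An early period is unmarked with either sign, or it raises one of the two walks; this is the factor $2+X+Y$. A late period likewise gives $2+X^{-1}+Y^{-1}$. □

We can now state the main theorem.

**Theorem 4** *Let $\alpha=1+\pi/\arccos(1/3)=3.552\ldots$. There is a constant $C>0$ such that*

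$$V_{2L+1}(L,L)=E_L\sim C\,16^L L^{-\alpha}.$$

*For all integers $0<\beta<\gamma\le2\beta$, the sequence $m\mapsto\operatorname{vol}P_{\gamma m+1}(\beta m,\beta m)$ is not P-recursive.*

The proof rests on the following result, which we state in the generality needed in Section 3. The *degree* of a convex cone is the degree of homogeneity of the positive homogeneous harmonic function on it that vanishes on its boundary. A planar wedge of angle $\theta$ has degree $\pi/\theta$.

**Theorem 5** (Denisov and Wachtel) *Let $S$ be a random walk on $\mathbb Z^d$, $d\ge2$. Suppose that its step has mean zero and finite moments of all orders, and takes each of the values $\mathbf 0,\pm\mathbf e^1,\dots,\pm\mathbf e^d$ with positive probability. Let $p$ be the degree of the simplicial cone whose inward unit facet normals have the correlation matrix of the step as their Gram matrix. Let $\tau_v$ be the first time that $v+S$ leaves $\mathbb N^d$. Then, for $v,w\in\mathbb N^d$ and $m\to\infty$:*

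*(i) $m^{p/2}\Pr(\tau_v>m)$ has a positive finite limit;*

*(ii) given $\tau_v>m$, the vector $S(m)/\sqrt m$ converges in law to a distribution with positive density on the open orthant;*

*(iii) $m^{p+d/2}\Pr(\tau_v>m,\ v+S(m)=w)$ has a positive finite limit.*

These are Theorems 1, 3 and 6 of (Denisov and Wachtel, 2015), applied to the starting point $v+\mathbf e$ after making the covariance the identity. The hypothesis on the possible steps gives aperiodicity and positivity of the limits. For $d=2$, that paper suffices. For $d>2$, it has an extendability assumption, which is removed for convex cones in (Denisov and Wachtel, 2019).

**Proof:** (Theorem 4) Dividing (4) by 16 gives a step distribution with mean zero, variances $3/8$ and covariance $-1/8$. Its correlation is $-1/3$, so the cone of Theorem 5 is a wedge of angle $\theta=\arccos(1/3)$. Part (iii) gives $E_r\sim C\,16^rr^{-1-\pi/\theta}$.

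If $\theta/\pi$ were rational, then $2\cos\theta=2/3$ would be an algebraic integer. So $\alpha$ is irrational. Theorem 3 of (Bostan et al., 2014) says that an integer sequence asymptotic to $\kappa\rho^mm^{-\alpha}$, with $\kappa>0$ and $\alpha$ irrational, is not P-recursive. By Proposition 3,

$$V_{\gamma m+1}(\beta m,\beta m)=2^{(2\beta-\gamma)m}E_{(\gamma-\beta)m}$$

is such a sequence. Multiplication by $(\gamma m+1)!$ preserves P-recursiveness, so the volumes are not P-recursive either. □

The obstruction comes from the interaction of the two restrictions. If $T-1=L+r$ with $r\le L$, but $\ell\ge T-1$, then the second walk disappears. The proof of Proposition 3 then has the step polynomial $(2+X)(2+X^{-1})$, and gives a hypergeometric sum:

$$V_T(L,\ell)=2^{L-r}\sum_k\binom r{2k}\binom{2k}k\frac{4^k\,5^{r-2k}}{k+1}.$$

## 3 More Windows

The exponent $\alpha$ is one of a sequence of exponents. For $h\ge2$, let $G_h$ be the tridiagonal matrix of order $h-1$ with $1$ on the diagonal and $-1/2$ next to it. Let $p_h$ be the degree of the simplicial cone in $\mathbb R^{2h-2}$ whose inward unit facet normals have Gram matrix

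$$G_h\otimes\begin{pmatrix}1&-1/3\\-1/3&1\end{pmatrix}.\tag{5}$$

Thus $p_h(p_h+2h-4)$ is the first Dirichlet eigenvalue of the corresponding spherical simplex. Put $\alpha_h=p_h+h-1$ and $\alpha_1=0$. Note that $\alpha_2=\alpha$.

**Theorem 6** *Fix $q\ge1$, and let $T-1=qL+r$ with $0\le r<L$. The ratio of $V_T(L,L)$ to*

$$\frac{(2q+2)^{(q+1)r}}{(r+1)^{\alpha_{q+1}}}\cdot\frac{(2q)^{q(L-r)}}{(L-r)^{\alpha_q}}$$

*lies between two positive constants that depend only on $q$. It converges along any sequence on which each of $r$ and $L-r$ is constant or tends to infinity.*

The theorem follows from two lemmas. The idea is to write the periods in rows of length $L$, and to read a plan by columns.

For a unit vector $f\in\{\mathbf e^1,\mathbf e^2\}$ of $\mathbb Z^2$, let $\bar f$ be the other one. A *column of height $h$* is a list $(f_j,k_j)$, $j$ in $[1,h]$, of such unit vectors and nonnegative integers, with $k_1=0$. Its *step* is $\Delta=(\Delta_2,\dots,\Delta_h)\in(\mathbb Z^2)^{h-1}$, where

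$$\Delta_j=(k_{j-1}+1)\bar f_{j-1}-k_jf_j.\tag{6}$$

In a *random* column, all entries are independent, each $f_j$ is uniform, and

$$\Pr(k_j=k)=\frac1j\Bigl(\frac{j-1}j\Bigr)^k,\qquad\text{with }0^0=1.$$

Let $\Pi_h^m(v,w)$ be the probability that $m$ independent random columns lead from $v$ to $w$ without leaving $(\mathbb N^2)^{h-1}$. For $h=1$, the state space is a point and $\Pi_1^m=1$.

**Lemma 7** *If $T-1=qL+r$ with $q\ge1$ and $0\le r<L$, then*

$$\frac{V_T(L,L)}{(2q+2)^{(q+1)r}(2q)^{q(L-r)}}=\sum_{v,w}\Bigl(\frac q{q+1}\Bigr)^{|v|}\prod_{j=2}^q\Bigl(\frac{(q+1)(j-1)}{qj}\Bigr)^{|w_j|}\ \Pi_{q+1}^r(w^+,v)\,\Pi_q^{L-r}(v^-,w).$$

*The sum is over $v=(v_2,\dots,v_{q+1})$ and $w=(w_2,\dots,w_q)$ with entries in $\mathbb N^2$. Here $w^+=(\mathbf 0,w_2,\dots,w_q)$ and $v^-=(v_2,\dots,v_q)$.*

**Proof:** Encode $\sigma_t=-$ by $f_t=\mathbf e^1$, and $\sigma_t=+$ by $f_t=\mathbf e^2$. With $c_t=(A_t,B_t)$, the conditions (3) say that $k_t=0$ and $c_t=\mathbf 0$ for $t\le L+1$, and that afterwards

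$$c_t=c_{t-1}+(k_{t-L}+1)\bar f_{t-L}-k_tf_t\in\mathbb N^2 .$$

Put period $1+(j-1)L+i$ in row $j$ and column $i$, for $i$ in $[1,L]$. The first $r$ columns have height $q+1$, and the others have height $q$. Passing a column changes the values of $c$ in rows $2,3,\dots$ by its step (6).

Let $v$ list these values after column $r$, and let $w$ list them after column $L$. Each row begins where the previous row ends. So the first $r$ columns lead from $w^+$ to $v$, and the others lead from $v^-$ to $w$. Conversely, any two such lists of columns, with all states nonnegative, form a plan, by induction on $t$. Write $N_h^m(v,w)$ for the number of lists of $m$ columns of height $h$ that lead from $v$ to $w$ through nonnegative states. Proposition 2 gives

$$V_T(L,L)=\sum_{v,w}N_{q+1}^r(w^+,v)\,N_q^{L-r}(v^-,w).$$

Now let $\omega_h(v)=\prod_{j=2}^h(h/(j-1))^{|v_j|}$. A column of height $h$ multiplies $\omega_h$ by

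$$\prod_{j=2}^h\Bigl(\frac h{j-1}\Bigr)^{k_{j-1}+1-k_j}=\frac{h^h}{h!}\prod_{j=2}^h\Bigl(\frac{j-1}j\Bigr)^{k_j},$$

which is $(2h)^h$ times its probability. Therefore

$$N_h^m(v,w)=(2h)^{hm}\,\frac{\omega_h(v)}{\omega_h(w)}\,\Pi_h^m(v,w).$$

The two weights in the statement are $\omega_q(v^-)/\omega_{q+1}(v)$ and $\omega_{q+1}(w^+)/\omega_q(w)$. □

**Lemma 8** *Fix $h\ge2$. For all $v,w$, the sequence $m^{\alpha_h}\Pi_h^m(v,w)$ has a positive finite limit. Also, $\Pi_h^m(\mathbf 0,\mathbf 0)>0$ for all $m\geq 0$, and there is a constant $C_h$ such that for all $m,v,w$,*

$$\Pi_h^m(v,w)\le C_h(1+|v|)^{p_h}(1+|w|)^{p_h}(m+1)^{-\alpha_h}.$$

**Proof:** We check the hypotheses of Theorem 5. All moments are finite, and

$$\mathbb E\,k_j=j-1,\qquad\mathbb E\,k_j^2=(j-1)(2j-1).$$

It follows from (6) that $\mathbb E\,\Delta=\mathbf 0$ and

$$\operatorname{Cov}(\Delta_j)=\frac{(j-1)^2}2\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad\operatorname{Cov}(\Delta_j,\Delta_{j+1})=\frac{j(j-1)}4\begin{pmatrix}1&-3\\-3&1\end{pmatrix}.$$

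Blocks farther apart are independent. After exchanging the two coordinates of $\Delta_j$ for each odd $j$, the correlation matrix is (5).

Suppose that $f_i=\bar f_{i-1}$ for all $i\ge2$, so that $\Delta_i=(k_{i-1}+1-k_i)f_i$. The choice $k_i=i-1$ for all $i$ gives the zero step. Changing it to $k_i=i-1\mp1$ for all $i\ge j$, where $j\ge2$, gives $\pm f_j$ in block $j$ and zero elsewhere. So Theorem 5 applies with $p=p_h$ and $d=2h-2$, and the first two claims follow.

By parts (i) and (ii) of that theorem, there are $c>0$ and $m_0\ge1$ such that

$$\Pr(\tau_{\mathbf 0}>m,\ S(m)\ge\sqrt m\,\mathbf e)\ge c\,m^{-p/2}\qquad\text{for }m\ge m_0.$$

Take $m=m_0+|v|^2$, so that $\sqrt m\,\mathbf e\ge v$. Survival in the orthant is monotone in the starting point. Hence, for every $n$,

$$\Pr(\tau_{\mathbf 0}>n)\ge\Pr(\tau_{\mathbf 0}>m+n)\ge c\,m^{-p/2}\Pr(\tau_v>n).$$

With (i), this gives $\Pr(\tau_v>n)\le C(1+|v|)^p(n+1)^{-p/2}$. The same bound holds for the exit time $\tau'_w$ of $w-S$, since $-S$ has the same correlation matrix.

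Finally, split any $m$ into three nearly equal parts $m_1,m_2,m_3$, and reverse the last part of the walk:

$$\Pi_h^m(v,w)\le\Pr(\tau_v>m_1)\cdot\max_z\Pr(S(m_2)=z)\cdot\Pr(\tau'_w>m_3).$$

The middle factor is $O((m+1)^{-d/2})$ by the local limit theorem, and $p+d/2=\alpha_h$. □

**Proof:** (Theorem 6) Multiply the sum in Lemma 7 by $(r+1)^{\alpha_{q+1}}(L-r)^{\alpha_q}$. For $j\le q$, we have $(q+1)(j-1)/(qj)\le1-q^{-2}$. So the weights decay geometrically in $|v|+|w|$. By Lemma 8, the terms are dominated by a summable function of $(v,w)$ that depends only on $q$. This gives the upper bound. The term with $v$ and $w$ zero gives the lower bound. Along the sequences in the statement, every term converges, and dominated convergence applies. □

## 4 Long horizons

We now allow $L\ne\ell$, and put $K=L+\ell$. Restricting a schedule to an interval of periods gives a schedule. So $P_{T+T'}(L,\ell)\subseteq P_T(L,\ell)\times P_{T'}(L,\ell)$, and the limit

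$$\lambda(L,\ell)=\lim_{T\to\infty}\bigl(\operatorname{vol}P_T(L,\ell)\bigr)^{1/T}$$

exists by submultiplicativity.

**Theorem 9** *There are absolute constants $c,C,K_0>0$ such that, whenever $K=L+\ell\ge K_0$,*

$$\frac{4e}K\bigl(1-CK^{-2/3}\bigr)\le\lambda(L,\ell)\le\frac{4e}K\bigl(1-cK^{-2/3}\bigr).$$

The exponent comes from a balance like the one for wandering domain walls in (Pokrovsky and Talapov, 1979). Leaving slack $\delta$ in (2) costs about $\delta$ per period, and confining the fluctuations to that slack costs about $(K\delta)^{-2}$. The proof makes both costs precise.

**Proof:** Put $n=T-1$, $U_t=x_1+\sum_{s\le t}u_s$ and $D_t=\sum_{s\le t}d_s$. The conditions (2) become

$$D_t\le U_{t-L},\qquad U_t\le1+D_{t-\ell},\qquad\text{for }t\text{ in }[1,T].\tag{7}$$

*Lower bound.* Let $\delta=K^{-2/3}$ and $\mu=(1-5\delta)/K$. Let $\mathcal E$ be the set of $(y_2,\dots,y_T)$ for which both $\sum_{s\le t}u_s$ and $\sum_{s\le t}d_s$ are within $\delta$ of $\mu(t-1)$ for all $t$ in $[1,T]$. Suppose that $y\in\mathcal E$ and $\mu L+2\delta\le x_1\le\mu L+3\delta$. Then (7) holds, since

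$$U_{t-L}-D_t\ge x_1-\mu L-2\delta\ge0,\qquad1+D_{t-\ell}-U_t\ge1-\mu\ell-2\delta-x_1\ge0 .$$

Take the $y_s$ independent, with density $e^{-|y|/2\mu}/(4\mu)$. On $\mathcal E$, their joint density is at most $(4e\mu)^{-n}e^{\delta/\mu}$. Thus

$$\operatorname{vol}P_T(L,\ell)\ge\delta\,e^{-\delta/\mu}(4e\mu)^n\Pr(\mathcal E).$$

The steps $(u_s/\mu-1,\ d_s/\mu-1)$ have a law that does not depend on $K$, with mean zero and nonsingular covariance. The event $\mathcal E$ says that their walk stays in the square $[-R,R]^2$, where $R=\delta/\mu\ge K^{1/3}$.

By Donsker's theorem, there is an absolute $\eta>0$ with the following property for large $R$. With probability at least $\eta$, the displacement over $\lceil R^2\rceil$ steps stays in $[-R/2,R/2]^2$ throughout and ends in a prescribed quadrant. In each successive block of steps, prescribe the quadrant that points back toward the origin. Then every block starts in $[-R/2,R/2]^2$, and the walk stays in $[-R,R]^2$. So $\Pr(\mathcal E)\ge\eta^{\lceil n/R^2\rceil}$, and

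$$\lambda(L,\ell)\ge\frac{4e}K(1-5\delta)\,\eta^{\delta}.$$

*Upper bound.* For $t$ in $[K+1,T]$, two uses of (7) give $U_t-U_{t-K}\le1$ and $D_t-D_{t-K}\le1$. With $\xi_s=K|y_s|/2$, we obtain

$$M_t:=\sum_{t-K<s\le t}\xi_s\le K.$$

Each $\xi_s$ outside the first and last windows occurs in $K$ of the sums $M_t$. Consequently,

$$\sum_s\xi_s\le2K+\frac1K\sum_tM_t=T+K-\frac1K\sum_t(K-M_t).$$

Take the $\xi_s$ independent and exponential with mean 1. As $0\le x_1\le1$ and each $y_s$ has two possible signs,

$$\operatorname{vol}P_T(L,\ell)\le\Bigl(\frac4K\Bigr)^ne^{T+K}\ \mathbb E\Bigl[\exp\Bigl(-\frac1K\sum_t(K-M_t)\Bigr);\ M_t\le K\text{ for all }t\Bigr].\tag{8}$$

Let $m=\lceil K^{2/3}\rceil$, and assume that $2m\le K$. Take $\lfloor n/2K\rfloor$ disjoint stretches of $2K$ consecutive periods in $[2,T]$. In the second half of each, choose $\lfloor K/2m\rfloor$ disjoint intervals $I=(t_0,t_0+2m]$. For each of them, put

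$$Z_I=\frac1K\sum_{i=1}^m|M_{t_0+m+i}-M_{t_0+i}|.$$

On the event in (8), we have $Z_I\le\frac1K\sum_{t\in I}(K-M_t)$.

The increments $M_t-M_{t-1}=\xi_t-\xi_{t-K}$, for $t$ in the second halves of the stretches, are independent and identically distributed, with mean 0 and variance 2. So the $Z_I$ are independent. Moreover, for an absolute $c_1>0$,

$$\mathbb E\,Z_I\ge c_1m^{3/2}/K\ge c_1,\qquad\mathbb E\,Z_I^2\le2m^3/K^2\le16 .$$

The Paley–Zygmund inequality gives $\mathbb E\,e^{-Z_I}\le e^{-c_2}$, for an absolute $c_2>0$. The number of intervals is at least $(1-o(1))TK^{-2/3}/16$ as $T\to\infty$. Hence (8) yields $\lambda(L,\ell)\le(4e/K)\exp(-c_2K^{-2/3}/16)$. □

This gives the comparison that Lee, Leung and Margot proposed, for long horizons. The relaxation of (Takriti et al., 2000) is cut out of $[0,1]^T$ by inequalities of the forms $x_t-x_{t-1}\le x_\tau$ and $x_{t-1}-x_t\le1-x_\tau$. It contains $[1/3,2/3]^T$, so the $T$-th root of its volume lies in $[1/3,1]$. Following (Lee and Morris, 1994), replace each polytope by a ball of the same volume. By Theorem 9, for large $L+\ell$, the alternating inequalities shrink the radius by a factor of order $L+\ell$ as $T\to\infty$.

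Some questions remain. We have proved irrationality only for $\alpha_2$, and we do not know whether any $\alpha_h$ with $h\ge3$ is rational. We have no analogue of Theorem 6 for general $L\ne\ell$, although Proposition 2 is available there. We also do not know whether the constants $c$ and $C$ in Theorem 9 can be made asymptotically equal.

## References

Ayyer, A., Josuat-Vergès, M. and Ramassamy, S. (2020). Extensions of partial cyclic orders and consecutive coordinate polytopes. *Annales Henri Lebesgue*, *3*, 275–297.

Baldoni, W. and Vergne, M. (2008). Kostant partitions functions and flow polytopes. *Transformation Groups*, *13*, 447–469.

Bostan, A., Raschel, K. and Salvy, B. (2014). Non-D-finite excursions in the quarter plane. *Journal of Combinatorial Theory, Series A*, *121*, 45–63.

Denisov, D. and Wachtel, V. (2015). Random walks in cones. *Annals of Probability*, *43*(3), 992–1044.

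Denisov, D. and Wachtel, V. (2019). Alternative constructions of a harmonic function for a random walk in a cone. *Electronic Journal of Probability*, *24*, paper 92.

González D'León, R. S., Hanusa, C. R. H., Morales, A. H. and Yip, M. (2023). Column-convex matrices, $G$-cyclic orders, and flow polytopes. *Discrete & Computational Geometry*, *70*, 1593–1631.

Lee, J., Leung, J. and Margot, F. (2004). Min-up/min-down polytopes. *Discrete Optimization*, *1*(1), 77–85.

Lee, J. and Morris, W. D., Jr. (1994). Geometric comparison of combinatorial polytopes. *Discrete Applied Mathematics*, *55*(2), 163–182.

Mészáros, K. and Morales, A. H. (2019). Volumes and Ehrhart polynomials of flow polytopes. *Mathematische Zeitschrift*, *293*, 1369–1401.

Ohsugi, H. and Tsuchiya, A. (2021). The $h^*$-polynomials of locally anti-blocking lattice polytopes and their $\gamma$-positivity. *Discrete & Computational Geometry*, *66*, 701–722.

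Pokrovsky, V. L. and Talapov, A. L. (1979). Ground state, spectrum, and phase diagram of two-dimensional incommensurate crystals. *Physical Review Letters*, *42*, 65–67.

Rajan, D. and Takriti, S. (2005). Minimum up/down polytopes of the unit commitment problem with start-up costs. *IBM Research Report RC23628*.

Takriti, S., Krasenbrink, B. and Wu, L. S.-Y. (2000). Incorporating fuel constraints and electricity spot prices into the stochastic unit commitment problem. *Operations Research*, *48*(2), 268–280.

Wilf, H. S. and Zeilberger, D. (1992). An algorithmic proof theory for hypergeometric (ordinary and "$q$") multisum/integral identities. *Inventiones Mathematicae*, *108*, 575–633.
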